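# Optimal speed limit for information acquisition in Gaussian stochastic gradient dynamics with bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi and Dechant bounded the Fisher information gained in one step of stochastic gradient descent (SGD) by the sum of a drift budget $A$ and a noise budget $B$. We determine how far this bound can be improved once the curvature of the loss is taken into account. For Gaussian, state-independent noise, we find the exact supremum of the Fisher information after $n$ steps, over all dimensions and all losses, given the Lipschitz constant of the update and the anisotropy of the noise. For convex losses, a stable learning rate and isotropic noise, the bound $n(A+B)$ is replaced by $B[1+\frac13+\dots+\frac1{2n-1}]$ if $A=0$, and by $nA+(\frac32+o(1))(2\pi^2AB^2n)^{1/3}$ if $A,B>0$. Convexity thus strongly restricts learning from noise, but does not prevent it. The full rate $A+B$ can be sustained precisely when the Lipschitz constant reaches an explicit threshold. The supremum is approached in high dimension by time-independent losses, chosen separately for each $n$.

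---

***Introduction.***—The updates of SGD are commonly modeled as a deterministic drift plus Gaussian noise [1,2]. Both parts depend on the data, so both can transfer information about the data to the trained parameters. Kobayashi and Dechant [3] made this quantitative. They showed that the gain per step in Fisher information about a data-generating parameter is at most the sum of a drift budget and a noise budget. In their linear-regression example the drift budget is reached at one instant, whereas the noise budget leaves no visible trace, which they relate to the convexity of the loss. This raises a question: how much of the noise budget can a learner keep, and which property of the loss decides it?

Several lines of work are close to this question. Odajima and Dechant [4] obtained a speed limit for a sensor that measures a drift parameter. They also discuss parameter-dependent diffusion, and leave thermometry for future work. Privacy amplification by iteration [5,6] and shifted composition [7] give curvature-dependent bounds on the last iterate of a noisy recursion, but compare processes with the same noise law. Bogachev, Röckner and Shaposhnikov [8] and Ren and Wang [9] bounded the relative entropy between diffusions with different diffusion matrices. The first estimate involves a time integral of the squared gradient of the log-density. The second has constants that depend on the time horizon and the dimension. To our knowledge, neither the optimal growth law of the information carried by the noise nor its optimal combination with drift information has been determined.

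In this Letter, we determine both for Gaussian SGD with state-independent noise, when the dimension is unrestricted. We derive a speed limit that involves the two budgets, the curvature and the noise anisotropy. We then construct losses showing that it cannot be lowered for any values of these quantities or any number of steps. Next, we evaluate the limit for convex losses and at long times. Finally, we treat small learning rates for isotropic noise, and give an upper bound for uniformly elliptic, Lipschitz state-dependent noise.

***Stochastic learning dynamics.***—We use the Gaussian transition kernel from which the bound of Ref. [3] is derived,

$$
\theta_k=\Phi_z(\theta_{k-1})+C_z^{1/2}\xi_k,\qquad \Phi_z(\theta)=\theta-\varepsilon\nabla L_z(\theta),\qquad C_z=\varepsilon^2D_z. \tag{1}
$$

Here $z$ is a scalar data-generating parameter, $\varepsilon$ is the learning rate, and $D_z\succ0$ is the covariance of the mini-batch gradient. The $\xi_k$ are independent standard Gaussian vectors. The initial state is independent of them, and its law does not depend on $z$.

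Let $\mathcal F_n$ be the Fisher information of $\theta_n$ about $z$. All quantities are evaluated at $z=0$. We assume that $\Phi_z$ and $C_z$ are differentiable in $z$ and that the law of the trajectory is differentiable in quadratic mean [10], as it is in all our examples. In the SGD scaling, the budgets of Ref. [3] are

$$
\mathcal I^{\rm drift}_k=\langle|h_k|^2\rangle,\qquad \mathcal I_k^{\rm noise}=\tfrac12\langle\|\Lambda\|_{\rm F}^2\rangle, \tag{2}
$$

where $h_k=C^{-1/2}\partial_z\Phi(\theta_{k-1})$ and $\Lambda=C^{-1/2}(\partial_zC)C^{-1/2}$.

Fix $A,B\ge0$, $\rho>0$ and $\kappa\ge1$. We call the dynamics *admissible* if

1. $\mathcal I_k^{\rm drift}\le A$ and $\mathcal I_k^{\rm noise}\le B$ for all $k\le n$;
2. $\Phi_z$ is $\rho$-Lipschitz, that is, $1-\rho\preceq\varepsilon\nabla^2L_z\preceq1+\rho$;
3. $D_z$ does not depend on $\theta$, and its condition number is at most $\kappa$.

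Hessian bounds are understood almost everywhere, for functions with Lipschitz gradient. The value $\rho=1$ describes convex losses in the stable range $\varepsilon\nabla^2L\preceq2$, and $\kappa=1$ describes isotropic noise. Summing the bound of Ref. [3] over the steps gives $\mathcal F_n\le n(A+B)$.

***Optimal speed limit.***—Our main result is that, for every $n\ge1$, the supremum over admissible dynamics in all dimensions is

$$
\sup\mathcal F_n=\mathcal F_n^*:=\max\sum_{k=1}^n\left(2\sqrt A\,a_k-a_k^2+2\sqrt B\,b_k-b_k^2\right). \tag{3}
$$

The maximum runs over non-negative numbers $a_k,b_k,e_k$ that satisfy

$$
e_k^2\le a_k^2\le\kappa e_k^2\quad(k\le n),\qquad \rho^2e_{k+1}^2\ge e_k^2+\frac2\kappa b_k^2\quad(k<n). \tag{4}
$$

In the squared variables this is a concave maximization under linear constraints. Dropping the constraints gives back $n(A+B)$.

We prove the upper bound here. The score of the trajectory is $S=\sum_kS_k$, with

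$$
S_k=h_k\cdot\xi_k+\tfrac12\left(\xi_k^\top\Lambda\xi_k-\operatorname{tr}\Lambda\right).
$$

The two terms have variances $\mathcal I_k^{\rm drift}$ and $\mathcal I_k^{\rm noise}$. The score of $\theta_n$ is the conditional expectation $\langle S|\theta_n\rangle$ [10]. Since bounded Lipschitz functions $f$ are dense in $L^2$,

$$
\mathcal F_n=\sup_f\left[2\langle Sf(\theta_n)\rangle-\operatorname{Var}f(\theta_n)\right]=\sup_{\operatorname{Var}f\le1}\langle Sf(\theta_n)\rangle^2. \tag{5}
$$

Fix such an $f$, and put $g_k(\theta)=\langle f(\theta_n)|\theta_k=\theta\rangle$. These functions are bounded and Lipschitz, and $g_k(\theta_k)$ is a martingale. With $p_k=\langle\nabla g_k(\theta_k)|\theta_{k-1}\rangle$, write its increments as

$$
g_k(\theta_k)-g_{k-1}(\theta_{k-1})=(C^{1/2}p_k)\cdot\xi_k+R_k. \tag{6}
$$

Given $\theta_{k-1}$, Gaussian integration by parts shows that $R_k$ is orthogonal to all affine functions of $\xi_k$. Rescale $\theta$ so that the spectrum of $C$ lies in $[1,\kappa]$, and define

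$$
a_k^2=\langle p_k^\top Cp_k\rangle,\qquad b_k^2=\langle R_k^2\rangle,\qquad e_k^2=\langle|p_k|^2\rangle .
$$

The first constraint in Eq. (4) is immediate. Orthogonality and the Cauchy–Schwarz inequality give

$$
\operatorname{Var}f\ge\sum_k(a_k^2+b_k^2),\qquad \langle S_kf\rangle\le\sqrt A\,a_k+\sqrt B\,b_k. \tag{7}
$$

The Hermite expansion of $R_k$ in $\xi_k$ starts at degree two, so $\langle|\nabla_\xi R_k|^2\rangle\ge2b_k^2$. Since $\nabla_\xi R_k=C^{1/2}(\nabla g_k-p_k)$, it follows that

$$
\langle|\nabla g_k(\theta_k)|^2\rangle=e_k^2+\langle|\nabla g_k-p_k|^2\rangle\ge e_k^2+\frac2\kappa b_k^2. \tag{8}
$$

For $1\le k<n$, the state $\theta_k$ has a density, and the chain rule gives $\nabla g_k(\theta_k)=\nabla\Phi(\theta_k)^\top p_{k+1}$ almost surely. The left-hand side of Eq. (8) is therefore at most $\rho^2e_{k+1}^2$. This is the second constraint, and Eqs. (5) and (7) now yield $\mathcal F_n\le\mathcal F_n^*$.

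The interpolation through $g_k$ is a discrete form of the Bakry–Émery method [11]. The factor two in Eq. (8) is the classical improvement of the Gaussian Poincaré inequality for functions with no linear part, used for instance in Ref. [12].

Equation (8) has a simple meaning. An estimator that reads the noise strength at step $k$ must be sensitive to the state at that step. Unless the dynamics expands, it must remain at least as sensitive at every later step, and it then picks up all the later noise.

The matching construction is given in the End Matter. A high-dimensional block of parameters converts the noise strength into a radius. A reflection across a convex cone adds this radius to a two-dimensional record. One further coordinate serves as a clock, so that the loss does not depend on time.

***Convex losses.***—When only the noise depends on $z$, Eq. (3) can be solved explicitly. Iterating Eq. (4) gives

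$$
\sum_k(a_k^2+b_k^2)\ge\sum_kw_{n-k}b_k^2,\qquad w_j=1+\frac2\kappa\sum_{i=1}^j\rho^{-2i}. \tag{9}
$$

Equality holds if $e_1=0$, $a_k=e_k$ and the second constraint is saturated. Maximizing over $b_k$, we obtain

$$
\mathcal F_n^*=B\sum_{j=0}^{n-1}\frac1{w_j}\qquad(A=0). \tag{10}
$$

For $\rho=1$ this grows as $\frac12\kappa B\ln n$. If the noise is also isotropic, then

$$
\mathcal F_n^*=B\left(1+\frac13+\frac15+\dots+\frac1{2n-1}\right)\qquad(A=0,\ \rho=\kappa=1). \tag{11}
$$

For comparison, let $z$ be the logarithm of the noise strength in $d$ dimensions, so that $B=d/2$. A quadratic loss gives $\mathcal F_n\le d/2$, because $\theta_n$ given $\theta_0$ is then a Gaussian scale family. A Gibbs state $\propto e^{-L/T}$ with convex $L$ has Fisher information $\operatorname{Var}(L/T)\le d$ about $\ln T$, by the sharp variance bound for log-concave densities [13]. Equation (11) shows that, in high dimension, transient dynamics on a convex loss can exceed the one-step budget $B$ by an arbitrarily large factor. Equation (14) below gives the same conclusion with $B=d/2$ and arbitrarily small learning rates.

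When both channels are present, their optimal contributions do not add. For fixed $A,B>0$ and $\rho=\kappa=1$, we find as $n\to\infty$

$$
\mathcal F_n^*=nA+\left(\tfrac32+o(1)\right)\left(2\pi^2AB^2n\right)^{1/3}. \tag{12}
$$

The noise now contributes at order $n^{1/3}$ instead of $\ln n$. An estimator that reads the drift is already sensitive to every step, so a slight increase of this sensitivity costs little. The constant is the action of a radial Kepler orbit, as shown in the Supplementary Material.

***Threshold for saturation.***—For $\rho<1$, the sequence $\mathcal F_n^*$ is bounded. For $\rho\ge1$, set $\tau=\sqrt{\kappa(\rho^2-1)/2}$. The largest average flow over a long run is

$$
\lim_{n\to\infty}\frac{\mathcal F_n^*}{n}=
\begin{cases}
A+B, & B\le\tau^2A,\\[1mm]
\dfrac{(\sqrt A+\tau\sqrt B)^2}{1+\tau^2}, & B>\tau^2A.
\end{cases} \tag{13}
$$

Both statements are proved in the Supplementary Material. The second line of Eq. (13) is strictly smaller than $A+B$. Hence, for $A,B>0$, the speed limit of Ref. [3] is asymptotically attainable by admissible dynamics if and only if

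$$
\rho^2\ge1+\frac{2B}{\kappa A}.
$$

In the range $\varepsilon\nabla^2L\preceq2$, this requires a definite amount of negative curvature. Letting $\rho\to\infty$ shows that no bound in terms of $A$ and $B$ alone can improve the rate $A+B$.

***Small learning rates.***—The losses that approach Eq. (3) have curvature of order $1/\varepsilon$. We now keep the curvature bounded independently of $\varepsilon$. At fixed time $t=n\varepsilon$, the accumulated noise budget $Bt/\varepsilon$ then diverges as $\varepsilon\to0$.

Let $D_z=e^zD_0$ with $D_0\propto I$, so that $B=d/2$. Let $L$ be independent of $z$, with $-\gamma\preceq\nabla^2L\preceq\beta$ and $0\le\gamma\le\beta$. This is exact SGD on the per-sample loss $L(\theta)-\eta\cdot\theta$, with fresh centered Gaussian data $\eta$ of unknown variance. For $\varepsilon\beta\le1/2$ and $\beta t\ge3$, the supremum over all dimensions and all such losses obeys

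$$
\max\left\{\frac{\gamma t}{1+\varepsilon\gamma},\ \frac12\ln\Big(1+\frac{2\beta t}3\Big)\right\}\le\sup\frac{\mathcal F_n}{B}\le\left(\sqrt{\gamma t+\tfrac12\ln\beta t}+4\right)^2. \tag{14}
$$

The proof is in the Supplementary Material. For convex losses, the optimal information per parameter is thus asymptotic to $\frac14\ln\beta t$, uniformly in the learning rate. For $\gamma>0$, its long-time growth rate tends to $\gamma/2$ as $\varepsilon\to0$. The negative curvature $\gamma$ takes the place of the divergent factor $1/\varepsilon$.

***State-dependent noise.***—The suppression of the noise channel persists when $C$ depends on $\theta$. Keep conditions 1 and 2, with $\rho\ge1$. Suppose that the spectrum of $C(\theta)$ lies in a fixed interval $[\lambda,\kappa\lambda]$ with $\lambda>0$, and that $C^{1/2}(\theta)$ is $\ell$-Lipschitz in the Frobenius norm. We show in the Supplementary Material that

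$$
\sqrt{\mathcal F_n}\le\sqrt{nA}+\sqrt{2\kappa B\left[1+\ln n+n(\rho^2-1+2\kappa\ell^2)\right]}. \tag{15}
$$

For a fixed diffusion matrix $D(\theta)$, one has $\ell=O(\varepsilon)$. With $\rho=1+\varepsilon\gamma$, the square bracket is $1+\ln n+2\gamma t+O(\varepsilon t)$, compared with the factor $n=t/\varepsilon$ in the accumulated noise budget. We do not claim that Eq. (15) is optimal.

***Discussion.***—We have found the best possible bound on the Fisher information of Gaussian SGD with state-independent noise, given the two budgets, the Lipschitz constant and the noise anisotropy. The budgets turn out to play different roles. A convex loss can retain the entire drift budget. Retaining a fixed fraction of the noise budget over long runs requires expansion, which makes earlier records large compared with later noise. This supports the connection with convexity suggested in Ref. [3], with the qualification that the information a convex loss can extract from noise is unbounded.

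Our extremal losses are designed for a given horizon, and their dimension tends to infinity. The upper bounds hold in every dimension, but the optimal value in a fixed dimension remains open. We have also not treated non-Gaussian mini-batch fluctuations. Since Eq. (1) is a discretized overdamped Langevin equation, Eq. (14) also limits thermometry from a single snapshot of a Brownian system, which may be of use in the sensing setting of Ref. [4].

## References

[1] Q. Li, C. Tai, and W. E, Stochastic modified equations and adaptive stochastic gradient algorithms, PMLR **70**, 2101 (2017).

[2] S. Mandt, M. D. Hoffman, and D. M. Blei, Stochastic gradient descent as approximate Bayesian inference, J. Mach. Learn. Res. **18**(134), 1 (2017).

[3] S. Kobayashi and A. Dechant, Speed limits for information acquisition in stochastic learning dynamics, arXiv:2609.08219.

[4] H. Odajima and A. Dechant, Measurement speed limit and Cramér–Rao bound for time-averaged estimators, arXiv:2610.32252.

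[5] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, Privacy amplification by iteration, arXiv:1808.06651.

[6] J. M. Altschuler and K. Talwar, Privacy of noisy stochastic gradient descent: More iterations without more privacy loss, arXiv:2205.13710.

[7] J. M. Altschuler and S. Chewi, Shifted composition II: Shift Harnack inequalities and curvature upper bounds, arXiv:2401.00071.

[8] V. I. Bogachev, M. Röckner, and S. V. Shaposhnikov, Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations, J. Funct. Anal. **271**, 1262 (2016).

[9] P. Ren and F.-Y. Wang, Bi-coupling method and applications, arXiv:2302.13500.

[10] A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998).

[11] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators* (Springer, 2014).

[12] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, J. Funct. Anal. **214**, 410 (2004).

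[13] M. Fradelizi, M. Madiman, and L. Wang, Optimal concentration of information content for log-concave densities, in *High Dimensional Probability VII* (Birkhäuser, 2016). The variance bound is due to V. H. Nguyen and, independently, L. Wang.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. (Springer, 2017).

## End Matter

***From a schedule of losses to a single loss.***—We first show that time dependence can be removed by adding one coordinate, without changing the curvature bounds. Consider the recursion

$$
y_k=\nabla\Psi_k(y_{k-1})+zv_k+\text{noise},\qquad y_0=0,\qquad k=1,\dots,n, \tag{16}
$$

with constant vectors $v_k$ and $m_-\preceq\nabla^2\Psi_k\preceq m_+$. Assume that $(m_-,m_+)$ contains a number $\omega\in(0,1)$, as it does in both applications below.

Let $\theta=(y,c)$ with $c\in\mathbb R$. The clock coordinate $c$ also receives Gaussian noise. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. For large $\Gamma$, put

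$$
\chi_\Gamma(\theta)=\chi\!\left(\frac{\ln|\theta|}{\ln\Gamma}\right),\qquad \delta=(\ln\Gamma)^{-1/2},\qquad o_k=(0,V\omega^k).
$$

Take $V$ so large that $o_0,\dots,o_n$ are more than $2\Gamma^2$ apart. Define $L_z=(|\theta|^2/2-\Psi_z)/\varepsilon$, so that $\Phi_z=\nabla\Psi_z$, by

$$
\Psi_z(\theta)=\frac\omega2|\theta|^2+(1-\delta)\sum_{k=1}^n\chi_\Gamma(\theta-o_{k-1})\left[\Psi_k(y)-\frac\omega2|y|^2+zv_k\cdot y\right]. \tag{17}
$$

The cutoffs have disjoint supports. At distance $u\ge\Gamma$ from its center, the gradient of a cutoff is $O(1/(u\ln\Gamma))$ and its Hessian is $O(1/(u^2\ln\Gamma))$. Both vanish for $u<\Gamma$. For $|z|\le1$ and $u\ge\Gamma$, the square bracket is $O(u^2)$ and its gradient is $O(u)$. On the $k$th support, therefore,

$$
\nabla^2\Psi_z=(1-\vartheta)\,\omega I+\vartheta\operatorname{diag}(\nabla^2\Psi_k,\omega)+O(1/\ln\Gamma),\qquad 0\le\vartheta\le1-\delta .
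$$

The spectrum of the sum of the first two terms lies in $[m_-+\delta(\omega-m_-),\,m_+-\delta(m_+-\omega)]$. Since $1/\ln\Gamma=\delta^2$, we have $m_-\preceq\nabla^2\Psi_z\preceq m_+$ on the whole space for large $\Gamma$. The same estimates show that $\partial_z\Phi_z$ is bounded uniformly in $\Gamma$.

Start from $\theta_0=o_0$, set $z=0$, and fix the noise. Whenever $|\theta-o_{k-1}|<\Gamma$,

$$
\Phi_0(\theta)-o_k=\Big((1-\delta)\nabla\Psi_k(y)+\delta\omega y,\ \ \omega(c-V\omega^{k-1})\Big).
$$

By induction, $\theta_k-o_k$ stays bounded as $\Gamma\to\infty$, its $y$ component converges to the solution of Eq. (16), and $\partial_z\Phi(\theta_{k-1})\to(v_k,0)$. By dominated convergence, the drift budgets converge and the score converges in $L^2$. Thus any lower bound obtained for Eq. (16) by inserting a bounded Lipschitz $f(y_n)$ into Eq. (5) carries over to the single loss as $\Gamma\to\infty$. If the drift budget exceeds its target by $o(1)$, we rescale $z$ by $1-o(1)$.

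***Attaining the speed limit.***—We now prove $\sup\mathcal F_n\ge\mathcal F_n^*$. Take a point satisfying Eq. (4). The constraints are linear and homogeneous in the squared variables and have a strictly positive solution. We may therefore assume that all $a_k,b_k,e_k$ are positive.

Let $y=(r,x)\in\mathbb R^2\times\mathbb R^d$ and $C_r=\operatorname{diag}(1,\kappa)$. Including the clock, take

$$
C_z=e^{z\sqrt{2B/(d+3)}}\operatorname{diag}(C_r,\kappa I_d,1).
$$

This has condition number $\kappa$ and noise budget $B$. By the first constraint, there are $p_k\in\mathbb R^2$ with $|p_k|=e_k$ and $p_k^\top C_rp_k=a_k^2$. The choice $v_k=(\sqrt A\,C_rp_k/a_k,\,0)$ gives drift budget $A$. Define

$$
\zeta_k=\frac{p_k\cdot C_r^{1/2}\xi_k^r}{a_k},\qquad Q_k=\frac{|\xi_k^x|^2-d}{\sqrt{2d}}.
$$

As $d\to\infty$, these converge jointly in law to independent standard Gaussians, and

$$
S=\sum_k\left(\sqrt A\,\zeta_k+\sqrt B\,Q_k\right)+o(1)\quad\text{in }L^2. \tag{18}
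$$

We next choose the maps. Put $s=\sqrt{\kappa d}$, $q=|x|-s$ and $\Psi_1=0$. For $1\le k<n$, define vectors in $\mathbb R^3$ by

$$
U=\left(p_k,\sqrt{2/\kappa}\,b_k\right),\qquad W=(p_{k+1},0).
$$

The second constraint says that $\rho_k:=|U|/|W|\le\rho$. Let $\nu=(\nu_r,\nu_3)$ be the unit vector along $U/|U|-W/|W|$. Then $0<\nu_3\le1$, and the reflection $H=I-2\nu\nu^\top$ satisfies $\rho_kHW=U$. Because $\nu_3>0$, the set

$$
K=\{(r,x):\psi(r,x)\le0\},\qquad \psi(r,x)=\nu\cdot(r,q)+\frac{s}{2\nu_3},
$$

is closed and convex. Let $P_K$ be the projection onto it, and set

$$
\nabla\Psi_{k+1}(y)=\rho_k\left[2P_Ky-y+(s\nu_r/\nu_3,\,0)\right]. \tag{19}
$$

The map $2P_K-\mathrm{id}$ is 1-Lipschitz and is the gradient of $|y|^2/2-\operatorname{dist}(y,K)^2$ [14]. Hence Eq. (19) defines a gradient map with $-\rho\preceq\nabla^2\Psi_{k+1}\preceq\rho$.

To evaluate this map, let $w=(r,q)$ with $|w|<s/2$, so that $\psi>0$. Move $(r,|x|)$ by $-\psi\nu$, keeping the direction of $x$. The new radius is

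$$
\frac s2+\big[w-(\nu\cdot w)\nu\big]_3>0.
$$

At the new point $\psi$ vanishes and $\nabla\psi$ is unchanged, so this point is $P_Ky$. Doubling the displacement and adding the constant in Eq. (19) gives

$$
\nabla\Psi_{k+1}(r,x)=\rho_k\left(r',\ q'\frac{x}{|x|}\right),\qquad (r',q')=H(r,q). \tag{20}
$$

We claim that $(r_k,q_k)$ is bounded in probability as $d\to\infty$. If this holds at step $k-1$, then Eq. (20) applies with probability tending to one. The $x$ component before the next noise is added is then bounded in probability; for $k=1$ it is zero. Since it is independent of that noise, $|x_k|^2=\kappa|\xi_k^x|^2+O_P(1)$, and so

$$
q_k=\sqrt{\kappa/2}\,Q_k+o_P(1).
$$

The component $r_k$ is also bounded in probability, which completes the induction.

Finally, consider the statistic $T_k=p_k\cdot r_k+\sqrt{2/\kappa}\,b_kq_k$. Where Eq. (20) applies, the identity $\rho_kHW=U$ gives $p_{k+1}\cdot r_{k+1}=T_k+a_{k+1}\zeta_{k+1}$. Hence

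$$
T_n=\sum_k(a_k\zeta_k+b_kQ_k)+o_P(1). \tag{21}
$$

In Eq. (5), take $f$ to be $T_n$ clipped to a bounded interval. Let $\Gamma\to\infty$, then $d\to\infty$, and then remove the clipping. The expectations converge because $S$ is bounded in $L^2$. By Eqs. (18) and (21), the resulting lower bound is the sum in Eq. (3). This completes the proof of Eq. (3). ∎

## Supplementary Material

### S.I. Long-time behavior

#### A. Proof of Eq. (13)

Let $\rho\ge1$. Constant sequences with $a_k=e_k=a$ and $b_k=b$ satisfy Eq. (4) if $0\le b\le\tau a$. Each term in Eq. (3) then equals

$$
A+B-(a-\sqrt A)^2-(b-\sqrt B)^2. \tag{S.1}
$$

Projecting $(\sqrt A,\sqrt B)$ onto this wedge gives the right-hand side of Eq. (13) as a lower bound.

For the converse, take a maximizer of Eq. (3). Its value is non-negative, so $\sum_k(a_k^2+b_k^2)\le4n(A+B)$. There is thus an index $m\in[n-\sqrt n,n]$ with $a_m^2=O(\sqrt n)$. Summing the second constraint over $k<m$ and using $e_k\le a_k$ gives

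$$
\frac2\kappa\sum_{k<m}b_k^2\le(\rho^2-1)\sum_{k<m}a_k^2+\rho^2a_m^2 .
$$

The root mean squares $\bar a,\bar b$ over $k<m$ are therefore bounded and obey $\bar b^2\le\tau^2\bar a^2+o(1)$. By the Cauchy–Schwarz inequality, the average of the first $m-1$ terms of Eq. (3) is at most Eq. (S.1) evaluated at $(\bar a,\bar b)$. Each of the remaining $O(\sqrt n)$ terms is at most $A+B$. Every limit point of $(\bar a,\bar b)$ lies in the wedge, which proves Eq. (13).

For $\rho<1$, Eq. (4) gives $a_k\le\sqrt\kappa\,\rho^{n-k}a_n$ for $k\le n$, and the same bound on $b_k$ for $k<n$. Consequently,

$$
\mathcal F_n^*\le B+\max_{a_n}\left[\frac{2\sqrt\kappa(\sqrt A+\sqrt B)}{1-\rho}a_n-a_n^2\right]=B+\frac{\kappa(\sqrt A+\sqrt B)^2}{(1-\rho)^2}.
$$

This bound does not depend on $n$. ∎

#### B. Proof of Eq. (12)

Here $\rho=\kappa=1$, so Eq. (4) reduces to $a_{k+1}^2\ge a_k^2+2b_k^2$. Define the cycloid $\mu(s)$ on $[0,1]$ by

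$$
s=\frac{\eta-\sin\eta}{2\pi},\qquad \mu=M(1-\cos\eta),\qquad 0\le\eta\le2\pi,\qquad M^3=\frac{B}{16\pi^2A}.
$$

Direct calculation gives $\mu'(1/2)=0$ and

$$
\mu''=-\frac{B}{4A\mu^2},\qquad \int_0^1\frac{ds}{\mu}=\frac1M,\qquad A\int_0^1\mu'^2\,ds=\frac{B}{4M}. \tag{S.2}
$$

At distance $u$ from either endpoint, $\mu\asymp u^{2/3}$ and $|\mu'|=O(u^{-1/3})$. The constant in Eq. (12) is $\frac32(2\pi^2AB^2)^{1/3}=3B/(4M)$.

*Upper bound.* Choose the multipliers

$$
\mu_k=\min\left\{n^{2/3}\mu(k/n),\ \frac k2,\ \frac{n-k}2\right\},\qquad \Delta_k=\mu_k-\mu_{k-1}.
$$

The first entry attains the minimum for all but $O(1)$ indices. The sequence is concave with $\mu_0=\mu_n=0$, so $|\Delta_k|\le1/2$ and $\sum_k\Delta_k=0$.

Add the non-negative quantity $\sum_{k=1}^{n-1}\mu_k(a_{k+1}^2-a_k^2-2b_k^2)$ to Eq. (3) and maximize without constraints. This yields

$$
\mathcal F_n^*\le\sum_{k=1}^n\left[\frac{A}{1+\Delta_k}+\frac{B}{1+2\mu_k}\right]=nA+\sum_{k=1}^n\left[\frac{A\Delta_k^2}{1+\Delta_k}+\frac{B}{1+2\mu_k}\right].
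$$

The endpoint behavior gives $\sum_k|\Delta_k|^3=O(\ln n)$. Jensen's inequality gives $\sum_k\Delta_k^2\le n^{1/3}\int\mu'^2+O(1)$. Convexity of $1/\mu$ gives $\sum_k(1+2\mu_k)^{-1}\le n^{1/3}\int(2\mu)^{-1}+O(1)$. By Eq. (S.2),

$$
\mathcal F_n^*\le nA+\frac{3B}{4M}\,n^{1/3}+O(\ln n).
$$

*Lower bound.* Fix $J>0$, and put $\phi=\min\{\sqrt B/(2\mu),J\}$ and $Y(s)=\int_{1/2}^s\phi^2$. Take $b_k=n^{-2/3}\phi(k/n)$. Determine $a_k$ by saturating the constraints, with $a_{\lfloor n/2\rfloor}^2=A$. Uniformly in $k$,

$$
a_k^2=A+2n^{-1/3}\left[Y(k/n)+o(1)\right],
$$

which is positive for large $n$. The sum in Eq. (3) equals

$$
nA+n^{1/3}\left[2\sqrt B\int_0^1\phi-\frac1A\int_0^1Y^2+o(1)\right].
$$

As $J\to\infty$, Eq. (S.2) shows that $|Y|$ increases to $A|\mu'|$. By monotone convergence, the coefficient of $n^{1/3}$ tends to $B/M-B/(4M)=3B/(4M)$. ∎

### S.II. Small learning rates

Rescale $\theta$ so that $C_z=e^zI$. Put $\rho=1+\varepsilon\gamma$ and $N=\lceil1/(\varepsilon\beta)\rceil$. The assumptions of Eq. (14) imply

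$$
\tfrac12\le(N-1)\varepsilon\beta\le1,\qquad 1\le N\varepsilon\beta\le\tfrac32,\qquad n\ge2N.
$$

#### A. Upper bound in Eq. (14)

We first show that

$$
I_k:=\left\langle\big|\langle\xi_k|\theta_k\rangle\big|^2\right\rangle\le4d\varepsilon\beta\qquad(k>N). \tag{S.3}
$$

This is a weak form of the forward regularity bound of Ref. [7]; we include a short proof. Apply the decomposition (6) with final time $k$ to a function with $\operatorname{Var}f(\theta_k)\le1$. Then $\sum_ia_i^2\le1$, so some $j\in(k-N,k]$ has $a_j\le N^{-1/2}\le\sqrt{\varepsilon\beta}$.

Since $\nabla g_{i-1}=(I-\varepsilon\nabla^2L)p_i$, we have $|\langle p_i\rangle-\langle p_{i-1}\rangle|\le\varepsilon\beta a_i$. Therefore

$$
|\langle\xi_kf(\theta_k)\rangle|=|\langle p_k\rangle|\le a_j+\varepsilon\beta\sum_{j<i\le k}a_i\le\sqrt{\varepsilon\beta}+\varepsilon\beta\sqrt{N-1}\le2\sqrt{\varepsilon\beta}.
$$

Taking the supremum over $f$ for each component of $\xi_k$ proves Eq. (S.3).

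Now return to final time $n$, with $\operatorname{Var}f(\theta_n)\le1$ and $S_k=(|\xi_k|^2-d)/2$. We split $\langle Sf\rangle$ into three parts.

*The steps $k\le n-N$.* Equations (7) and (9) bound their total contribution by $(B\sum_{j=N}^{n-1}w_j^{-1})^{1/2}$. Since $\rho\le e^{\varepsilon\gamma}$, the trapezoid rule for a convex function gives $w_j\ge2\int_0^je^{-2\varepsilon\gamma u}du$. Using $x/(1-e^{-x})\le1+x$, we obtain $w_j^{-1}\le\varepsilon\gamma+1/(2j)$. Hence

$$
\sum_{j=N}^{n-1}\frac1{w_j}\le\gamma t+\frac12\ln\frac{n}{N-1}\le\gamma t+\frac12\ln(2\beta t).
$$

*The steps $n-N<k<n$.* Gaussian integration by parts, followed by conditioning on $\theta_k$, gives

$$
\langle S_kf\rangle=\tfrac12\langle\xi_k\cdot\nabla g_k(\theta_k)\rangle\le\tfrac12\sqrt{I_k}\,\rho\,a_{k+1}.
$$

By Eq. (S.3), these $N-1$ steps contribute at most $\rho\sqrt d\le\frac32\sqrt{2B}$.

*The step $k=n$.* By Eq. (7), it contributes at most $\sqrt B$.

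Since $\sqrt{(\ln2)/2}+\frac32\sqrt2+1<4$, Eq. (5) gives the upper bound. ∎

#### B. Lower bound in Eq. (14)

Put $m=1-\varepsilon\beta$. Take positive numbers $b_1,\dots,b_n$ such that

$$
\alpha_k:=\frac{b_k}{\rho\,b_{k+1}}\in(m,\rho].
$$

Define $\sigma_1=1$ and $\sigma_{k+1}^2=\alpha_k^2\sigma_k^2+1$. On $\mathbb R^d$, start from $x_1=\xi_1$, which corresponds to $x_0=0$ and $\Psi_1=\rho|x|^2/2$. Then use

$$
\nabla\Psi_{k+1}(x)=\rho x-(\rho-m)\,x\min\left\{1,\frac{c_k}{|x|}\right\},\qquad c_k=\frac{\rho-\alpha_k}{\rho-m}\,\sigma_k\sqrt d .
$$

The function $x\min\{1,c_k/|x|\}$ is the gradient of a Huber loss, whose Hessian lies between $0$ and $1$. Thus $m\preceq\nabla^2\Psi_k\preceq\rho$. Equation (17), with $v_k=0$, turns this schedule into a single loss on $\mathbb R^{d+1}$ with $-\gamma\preceq\nabla^2L\preceq\beta$.

Define

$$
q_k=|x_k|-\sigma_k\sqrt d,\qquad \zeta_{k+1}=\xi_{k+1}\cdot\frac{x_k}{|x_k|},\qquad Q_k=\frac{|\xi_k|^2-d}{\sqrt{2d}},
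$$

and let $\zeta_1$ be the first component of $\xi_1$. By rotational invariance, the pairs $(\zeta_k,Q_k)$ are independent. As $d\to\infty$, each converges to a pair of independent standard Gaussians.

We have $q_1=Q_1/\sqrt2+o_P(1)$. If $q_k=O_P(1)$, then $|x_k|>c_k$ with probability tending to one, because $\alpha_k>m$. In that case, $\nabla\Psi_{k+1}(x_k)$ points along $x_k$ and has length $\alpha_k\sigma_k\sqrt d+\rho q_k$. Expanding $|x_{k+1}|^2$ gives

$$
\sigma_{k+1}q_{k+1}=\alpha_k\sigma_k(\rho q_k+\zeta_{k+1})+\frac{Q_{k+1}}{\sqrt2}+o_P(1).
$$

By induction, $T_n=\sqrt2\,b_n\sigma_nq_n$ satisfies Eq. (21), with $a_1=0$ and $a_{k+1}=\sqrt2\,b_k\sigma_k/\rho$. These coefficients obey $\rho^2a_{k+1}^2=a_k^2+2b_k^2$, so Eq. (9) is an equality.

Including the clock, $S/\sqrt B=\sum_kQ_k+o(1)$ in $L^2$. Inserting clipped multiples of $T_n$ into Eq. (5), as in the End Matter, gives

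$$
\sup\frac{\mathcal F_n}{B}\ge\frac{\left(\sum_kb_k\right)^2}{\sum_kw_{n-k}b_k^2}. \tag{S.4}
$$

For $\gamma>0$, choose $b_k=1$. Then $\alpha_k=1/\rho\in(m,\rho]$ and $w_j\le(\rho^2+1)/(\rho^2-1)$. The right-hand side of Eq. (S.4) is at least

$$
n\,\frac{\rho^2-1}{\rho^2+1}\ge n\,\frac{\rho-1}{\rho}=\frac{\gamma t}{1+\varepsilon\gamma}.
$$

Convex losses are allowed for every $\gamma\ge0$, so we may also run the construction with $\rho=1$. Choose $b_k=1/(n-k+N)$. Then $m<N/(N+1)\le\alpha_k\le1$ and $w_{n-k}b_k\le2$. The right-hand side of Eq. (S.4) is at least

$$
\frac12\sum_kb_k\ge\frac12\ln\left(1+\frac nN\right)\ge\frac12\ln\left(1+\frac{2\beta t}{3}\right).
$$

These are the two lower bounds in Eq. (14). ∎

### S.III. State-dependent noise

We prove Eq. (15). Rescale $\theta$ so that $\lambda=1$, which leaves $\rho$ and $\ell$ unchanged. Equations (6)–(8) remain valid with $C$ and $\Lambda$ evaluated at $\theta_{k-1}$. Only the chain rule changes. For a unit vector $v$ and almost every $\theta_{k-1}$,

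$$
\partial_vg_{k-1}=p_k\cdot\partial_v\Phi+\operatorname{tr}\left[(\partial_vC^{1/2})\,C^{-1/2}G_k\right],\qquad G_k=\left\langle R_k(\xi_k\xi_k^\top-I)\,\middle|\,\theta_{k-1}\right\rangle .
$$

Here we used $C^{1/2}\langle\nabla g_k\,\xi_k^\top|\theta_{k-1}\rangle=G_k$, which follows from Gaussian integration by parts.

Given $\theta_{k-1}$, the variable $\xi_k^\top G_k\xi_k-\operatorname{tr}G_k$ has variance $2\|G_k\|_{\rm F}^2$, and its covariance with $R_k$ is $\|G_k\|_{\rm F}^2$. Hence $\|G_k\|_{\rm F}^2\le2\langle R_k^2|\theta_{k-1}\rangle$. Since $|\nabla g_{k-1}|\le\rho|p_k|+\ell\|G_k\|_{\rm F}$, Eq. (8) gives

$$
e_k^2+\frac2\kappa b_k^2\le\left(\rho e_{k+1}+\sqrt2\,\ell\,b_{k+1}\right)^2\le X\left(e_{k+1}^2+\frac{b_{k+1}^2}{\kappa}\right),\qquad X=\rho^2+2\kappa\ell^2 .
$$

Thus $E_k=e_k^2+b_k^2/\kappa$ satisfies $XE_{k+1}\ge E_k+b_k^2/\kappa$, and so $E_k\ge\kappa^{-1}\sum_{i<k}X^{i-k}b_i^2$. By Eq. (7), $\operatorname{Var}f$ is at least $\sum_kE_k$ and at least $\sum_kb_k^2/\kappa$. Averaging these two bounds yields

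$$
\operatorname{Var}f\ge\frac1{2\kappa}\sum_kb_k^2\sum_{i=0}^{n-k}X^{-i}.
$$

For $X\ge1$, Bernoulli's inequality gives

$$
\Big(\sum_{i=0}^jX^{-i}\Big)^{-1}\le\Big(\sum_{i=1}^{j+1}X^{-i}\Big)^{-1}\le X-1+\frac1{j+1}.
$$

For $\operatorname{Var}f\le1$, the Cauchy–Schwarz inequality therefore gives

$$
\Big(\sum_kb_k\Big)^2\le2\kappa\left[1+\ln n+n(X-1)\right],\qquad \sum_ka_k\le\sqrt n .
$$

Inserting these into Eqs. (5) and (7) proves Eq. (15). ∎
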